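# ON THE NECESSITY OF QUASI-SOLIDITY FOR THE PONTRYAGIN MAXIMUM PRINCIPLE IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Krastanov, Ribarska, and Tsachev proved the maximum principle in an arbitrary Banach space, assuming that the difference of the set of endpoint variations and the target is quasi-solid. We ask whether a given system can do without this hypothesis. We consider semilinear systems with a fixed initial state and a separable control set, and running costs with bounds in $L_p(0,T)$, $p<\infty$. For a closed convex quasi-solid target and any admissible control that is not abnormal, the hypothesis is equivalent to the validity of the maximum principle for all costs that this control minimizes. For a closed affine target and every cost outside a meager set, an optimal control can satisfy the principle in normal form only if the hypothesis holds. If the nonlinearity is continuous and the control set is compact, bounded costs suffice in the first result. If, moreover, the system is control-affine with a convex control set, the second result holds in the space of continuous costs. Examples show that the restrictions on the target cannot be omitted. We illustrate the results on an age-structured system.

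**Key words.** Pontryagin maximum principle, quasi-solid sets, terminal constraints, Baire category

**AMS subject classifications.** 49K27, 49K20, 54E52

## 1. Introduction

An example of Yu. V. Egorov [4] shows that an optimal control of an infinite-dimensional system with a terminal constraint need not satisfy the maximum principle. The subsequent theory therefore rests on additional hypotheses. Li and Yao [13], Fattorini [5], Fattorini and Frankowska [7], and Li and Yong [14] used conditions of finite codimensionality. In [14] the condition is imposed on $\mathcal P-S$, where $\mathcal P$ is the set of variations of the endpoint and $S$ is the target. Krastanov, Ribarska, and Tsachev [11] removed all assumptions on the geometry of the state space and required only that $\mathcal P-S$ be *quasi-solid*. Later developments include the nonseparation approach of [10] and the reformulation of finite codimensionality through a priori estimates in [15], [16].

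Much less is known about the necessity of such hypotheses. The counterexamples in [4], [6], [14] concern particular systems. Liu, Lü, and Zhang [15, Proposition 2.1] proved that, for a closed subspace of a Hilbert space, finite codimension is necessary for the lemma that keeps approximate multipliers from converging weakly to zero. This shows that the usual proof needs the hypothesis, but not that the conclusion does. In mathematical programming, Gould and Tolle [8] characterized the constraints that admit multipliers for every objective. Kurcyusz [12] related the absence of multipliers to the nonclosedness of the range of the derivative of the constraint.

We ask the corresponding question for the maximum principle. *Given a nonlinear system, a target, and an admissible control for which $\mathcal P-S$ is not quasi-solid, can the principle still hold for every cost that this control minimizes?* It can for a trivial reason: the control may be abnormal, that is, it may satisfy the principle with zero cost multiplier.

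Theorem 2.3 says that this is the only reason, provided that the target is itself quasi-solid and the costs have bounds in $L_p(0,T)$, $p<\infty$. Points, closed affine subspaces, and convex bodies are all allowed as targets. In a separable Hilbert space, the quasi-solid targets are exactly those for which the theorem is true.

For affine targets, Theorem 2.4 says that the failure is typical. Outside one meager set of costs, no optimal control has a normal multiplier unless $\mathcal P-S$ is quasi-solid. This contrasts with the generic normality obtained by Clarke [1] for finitely many constraints. To our knowledge, neither converse was known for general nonlinear systems, even in Hilbert spaces.

There are two obstacles. The control set has no linear structure, and the multipliers are determined only by inequalities, so a closed range argument is not available. Also, without quasi-solidity the linearization need not describe the admissible controls, so a cost built from it need not be minimized by the given control. We overcome both by lowering the cost on a very small set of times. The set is rich enough to constrain the multiplier as strongly as the whole interval would, and small enough to preserve global optimality.

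In section 2 we state the results, and in section 3 we prove them and examine their assumptions. Section 4 treats a version of the age-structured example of [11].

## 2. Statement of the problem and of the main results

We consider the problem

$$J_g(u):=\int_0^T g(t,x(t),u(t))\,dt\to\min \tag{2.1}$$

subject to

$$\dot x(t)=Ax(t)+f(t,x(t),u(t)),\qquad x(0)=x_0,\qquad x(T)\in S,\qquad u\in\mathcal U, \tag{2.2}$$

where $\mathcal U$ is the set of measurable maps $[0,T]\to U$, identified if equal a.e. The standing hypotheses are as follows.

**(H1)** $X$ is a real Banach space, $A$ generates a $C_0$-semigroup on $X$, $x_0\in X$, the set $S\subseteq X$ is closed and convex, and $(U,d)$ is a separable metric space. Without loss of generality, $d$ is bounded.

**(H2)** The map $f:[0,T]\times X\times U\to X$ is strongly measurable in $t$ and Fréchet differentiable in $x$. The maps $f(t,\cdot,\cdot)$ and $f_x(t,\cdot,\cdot)$ are continuous, and $\|f(t,0,v)\|+\|f_x(t,x,v)\|\le M$ for all $(t,x,v)$.

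For $A=0$ this is the system of [11] with its additional parameter fixed. Each $u\in\mathcal U$ generates a unique mild solution $x_u$, and these solutions are uniformly bounded. The set of *admissible* controls is $\mathcal U_{ad}:=\{u:x_u(T)\in S\}$. We call the system *linear* if $f(t,x,v)=B(t)x+f_1(t,v)$.

The system will be fixed and the cost will vary. For $1\le p\le\infty$, let $\mathcal C_p$ consist of the real functions $g$ that have the measurability, differentiability, and continuity properties in (H2) and satisfy

$$|g(t,0,v)|+\|g_x(t,x,v)\|\le m(t)\quad\text{for a.e. }t\text{ and all }(x,v)$$

with some $m\in L_p(0,T)$. Let $\|g\|_p$ be the infimum of the norms of such $m$. After identifying functions that agree off a null set of times, $\mathcal C_p$ is a Banach space. The costs in [11] correspond to $p=\infty$. By $\mathcal C_c$ we denote the closed subspace of $\mathcal C_\infty$ in which $g$ and $g_x$ are continuous in all variables jointly.

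**Definition 2.1** (see [11]). A subset of $X$ is *quasi-solid* if its closed convex hull has an interior point relative to its closed affine hull.

Fix a control $\bar u$ with trajectory $\bar x$. We write

$$f_x[t]:=f_x(t,\bar x(t),\bar u(t)),\qquad \Delta f(t,v):=f(t,\bar x(t),v)-f(t,\bar x(t),\bar u(t)),$$

and define $g_x[t]$ and $\Delta g$ in the same way. Let $G(t,s)$ be the bounded, strongly continuous evolution operator generated by $A+f_x[\cdot]$. The variations are

$$z_u(t):=\int_0^tG(t,s)\Delta f(s,u(s))\,ds,\qquad \mathcal P:=\operatorname{co}\{z_u(T):u\in\mathcal U\}.$$

**Definition 2.2.** An admissible control $\bar u$ *satisfies the maximum principle* for $g$ if there is a nonzero pair $(\psi_0,\xi)\in(-\infty,0]\times X^*$ with the following two properties. First,

$$\xi\in N:=\{\xi\in X^*:\langle\xi,y-\bar x(T)\rangle\ge0\text{ for all }y\in S\}.$$

Second, for a.e. $t$ the point $\bar u(t)$ maximizes over $U$ the Hamiltonian

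$$v\mapsto\langle\psi(t),f(t,\bar x(t),v)\rangle+\psi_0\,g(t,\bar x(t),v),$$

where

$$\psi(t):=G(T,t)^*\xi+\psi_0\int_t^TG(s,t)^*g_x[s]\,ds$$

and the integral is taken in the weak\* sense. The principle holds *in normal form* if one can take $\psi_0=-1$. The control is *abnormal* if one can take $\psi_0=0$; this property does not depend on $g$.

For an admissible $\bar u$ put

$$D:=\overline{\mathcal P-S+\bar x(T)},\qquad F:=\overline{\operatorname{span}}\,D .$$

The closed convex set $D$ contains both $\mathcal P$ and $\bar x(T)-S$, and each of these contains $0$. The hypothesis of [11] and a strengthening of it read as follows.

**(H3)** The set $\mathcal P-S$ is quasi-solid, i.e., $D$ has an interior point relative to $F$.

**(H3⁺)** The origin is an interior point of $D$ relative to $F$.

Our first result concerns a fixed control.

**Theorem 2.3.** *Assume* (H1) *and* (H2). *Let $S$ be quasi-solid, let $\bar u$ be admissible and not abnormal, and let $1\le p<\infty$. Then the following are equivalent.*

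(i) *Condition* (H3) *holds.*

(ii) *The control $\bar u$ satisfies the maximum principle for every $g\in\mathcal C_p$ for which it is optimal.*

(iii) *The control $\bar u$ satisfies the maximum principle for every $g\in\mathcal C_p$, independent of $x$, for which it is the unique optimal control.*

*If $U$ is compact and $f$ is jointly continuous, the equivalence also holds for $p=\infty$.*

In the second result the optimal control varies with the cost. To cover continuous costs we use one more hypothesis.

**(H4)** $U$ is a compact convex subset of a normed space, $d$ is the norm distance, and $f$ is jointly continuous and affine in the control variable.

**Theorem 2.4.** *Assume* (H1) *and* (H2), *and let $S$ be a closed affine subspace. Let either $\mathcal C=\mathcal C_p$ with $1\le p<\infty$, or $\mathcal C=\mathcal C_c$ and* (H4) *hold. Then there is a dense $G_\delta$ set $\mathcal G\subseteq\mathcal C$ such that the following holds for every $g\in\mathcal G$ and every control $\bar u$ that is optimal for $g$.*

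(a) *If $\bar u$ satisfies the maximum principle in normal form, then* (H3⁺) *holds. For linear systems the converse is also true.*

(b) *The control $\bar u$ satisfies the maximum principle if and only if it is abnormal or* (H3) *holds.*

*If $U$ is complete and $\mathcal U_{ad}\ne\emptyset$, then $\mathcal G$ can be chosen so that each $g\in\mathcal G$ has exactly one optimal control.*

**Remark 2.5.** If $\bar u$ is not abnormal, then $F=X$ (see Step 2 below), and (H3) coincides with finite codimensionality. Thus Theorem 2.3 is also a converse to the maximum principle of [14] with a fixed initial state. Theorem 2.4(a) applies to abnormal controls as well. There the codimension of $F$ plays no role, and the notion introduced in [11] is the one that is needed.

**Remark 2.6.** For a linear system, $D$ is the closed convex hull of $\{x_u(T):u\in\mathcal U\}-S$ and does not depend on $\bar u$. For an affine target, Theorem 2.4 and Proposition 3.3 below then give a dichotomy: either all optimal controls of all costs in $\mathcal C$ satisfy the principle in normal form, or for a generic cost none does.

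## 3. Proof of the main results

We proceed in seven steps. The first three adapt known arguments, and the new construction is in Steps 4 and 5.

An *integrand* is a function $k(t,v)$ that is measurable in $t$ and continuous in $v$. Inequalities between integrands are understood to hold for a.e. $t$ and all $v$. A real integrand with an integrable bound is a cost independent of $x$, and $\|k\|_p$ is the $L_p$ norm of $\sup_v|k(\cdot,v)|$. Using a countable dense subset of $U$, one obtains

$$\sup_{u\in\mathcal U}\int_0^Tk(t,u(t))\,dt=\int_0^T\sup_{v\in U}k(t,v)\,dt. \tag{3.1}$$

We abbreviate $\int_0^Tk(t,u(t))\,dt$ to $k\{u\}$, and write $k^\pm:=\max(\pm k,0)$. The metric $\bar d(u,u'):=\int_0^Td(u(t),u'(t))\,dt$ describes convergence in measure. By the Gronwall inequality and dominated convergence, $x_u$ and $J_g(u)$ are continuous in $u$ for this metric. Moreover, $|J_g(u)|\le C\|g\|_1$ uniformly in $u$.

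**Step 1. Linearization.** For a reference control $\bar u\in\mathcal U$ and $g\in\mathcal C_1$ define

$$b(t,v):=G(T,t)\Delta f(t,v),\qquad \rho(t,v):=\|\Delta f(t,v)\|+d(v,\bar u(t)),$$

$$\ell_g(t,v):=\Delta g(t,v)+\int_t^T\langle g_x[s],G(s,t)\Delta f(t,v)\rangle\,ds .$$

These integrands vanish at $v=\bar u(t)$. The first two are bounded, and $\ell_g\in\mathcal C_p$ if $g\in\mathcal C_p$. We have $b\{u\}=z_u(T)$ and, by Fubini's theorem,

$$\ell_g\{u\}=\int_0^T\big(\langle g_x[t],z_u(t)\rangle+\Delta g(t,u(t))\big)\,dt. \tag{3.2}$$

**Lemma 3.1.** *As $\rho\{u\}\to0$,*

$$x_u(T)-\bar x(T)=b\{u\}+o(\rho\{u\}),\qquad J_g(u)-J_g(\bar u)=\ell_g\{u\}+o(\rho\{u\}).$$

*Proof.* Put $y=x_u-\bar x$. The Gronwall inequality gives $\|y\|_\infty\le C\rho\{u\}$. The function $y-z_u$ solves the linearized equation with zero initial value and forcing term

$$r(t)=\int_0^1\big(f_x(t,\bar x(t)+\theta y(t),u(t))-f_x[t]\big)y(t)\,d\theta .$$

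Any sequence with $0<\rho\{u_j\}\to0$ has a subsequence converging to $\bar u$ a.e. Along it, the functions $r_j/\rho\{u_j\}$ are uniformly bounded and tend to zero a.e. Hence $\|y-z_u\|_\infty=o(\rho\{u\})$. The same argument for $g$, with an integrable majorant, together with (3.2) gives the second expansion. □

**Lemma 3.2.** *Let $u_j\to\bar u$ in measure and $g_j\to g$ in $\mathcal C_1$. Let $b^j,\ell^j$ be computed for the reference control $u_j$ and the cost $g_j$. Then $b^j\{u\}\to b\{u\}$ and $\ell^j\{u\}\to\ell_g\{u\}$ uniformly in $u\in\mathcal U$.*

*Proof.* It suffices to consider an arbitrary sequence $u_j'\in\mathcal U$ and to assume that $u_j\to\bar u$ a.e. Put $x_j=x_{u_j}$. Let $z_j$ and $\tilde z_j$ be the variations produced by $u_j'$ at $\bar u$ and at $u_j$, respectively. Their difference solves the equation linearized at $u_j$, with forcing term

$$\big(f_x(t,x_j,u_j)-f_x[t]\big)z_j+\big(f(t,x_j,u_j')-f(t,\bar x,u_j')\big)-\big(f(t,x_j,u_j)-f(t,\bar x,\bar u)\big).$$

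This term is uniformly bounded and tends to zero a.e. Thus $\|\tilde z_j-z_j\|_\infty\to0$, which proves the first assertion. Replacing $g_j$ by $g$ changes $\ell^j\{u_j'\}$ by $O(\|g_j-g\|_1)$. After this replacement, the second assertion follows from (3.2) by the same decomposition and dominated convergence. □

**Step 2. The set of multipliers.** Let $\bar u$ be admissible. The maximum condition of Definition 2.2 says that $\langle\xi,b\rangle+\psi_0\ell_g\le0$. By (3.1), this is equivalent to

$$\langle\xi,b\{u\}\rangle+\psi_0\ell_g\{u\}\le0\quad\text{for all }u\in\mathcal U. \tag{3.3}$$

In particular,

$$\theta\le0\text{ on }D\iff\theta\in N\text{ and }\langle\theta,b\rangle\le0. \tag{3.4}$$

Thus $\bar u$ is abnormal exactly when some nonzero functional is nonpositive on $D$. By the separation theorem, *if $\bar u$ is not abnormal, then $F=X$ and* (H3) *is equivalent to* (H3⁺).

We call $\xi$ a *multiplier* for $(\bar u,g)$ if $\xi\in N$ and $\langle\xi,b\rangle\le\ell_g$. By (3.3), the multipliers form a weak\* closed set. Let $\mu(\bar u,g)$ be the least norm of a multiplier, with $\mu=+\infty$ if there is none.

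Let admissible controls $u_j$ tend to $\bar u$, let $g_j\to g$ in $\mathcal C_1$, and let $\xi_j$ be a bounded sequence of multipliers for $(u_j,g_j)$. By Lemma 3.2 and (3.3), each weak\* cluster point of $(\xi_j)$ is a multiplier for $(\bar u,g)$. Consequently,

$$\mu\text{ is lower semicontinuous on }\mathcal U_{ad}\times\mathcal C_1. \tag{3.5}$$

**Step 3. Sufficiency.** The next statement is essentially the maximum principle of [11], [14], and its proof follows their method. We include it because our assumptions differ slightly from theirs. Here $S$ is any closed convex set.

**Proposition 3.3.** *Let $\bar u$ be optimal for $g\in\mathcal C_1$ and let* (H3⁺) *hold. If $F=X$ or the system is linear, then $(\bar u,g)$ has a multiplier.*

*Proof.* In both cases $x_u(T)-\bar x(T)\in F$ for all $u$. Let $d_S$ be the distance to $S$. For $\varepsilon>0$ put

$$\pi(a,x):=a^++d_S(x),\qquad \Phi(u):=\big(J_g(u)-J_g(\bar u)+\varepsilon^2,\ x_u(T)\big).$$

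Then $\pi\circ\Phi>0$ and $\pi(\Phi(\bar u))=\varepsilon^2$. We apply Ekeland's principle on $\mathcal U$ with the complete metric $\operatorname{meas}\{u\ne u'\}$. It gives a control $u_\varepsilon$ with $\operatorname{meas}\{u_\varepsilon\ne\bar u\}\le\varepsilon$ that minimizes

$$\pi(\Phi(u))+\varepsilon\operatorname{meas}\{u\ne u_\varepsilon\}.$$

Let $x_\varepsilon,b^\varepsilon,\ell^\varepsilon$ correspond to $u_\varepsilon$, and put $h=(\ell^\varepsilon,b^\varepsilon)$.

By Uhl's theorem [3, Chap. IX], the range of an indefinite Bochner integral on $[0,T]$ has convex closure. Hence the closure $W$ of $\{h\{u\}:u\in\mathcal U\}$ is convex. Also, for $u\in\mathcal U$ and $\tau\downarrow0$ there are sets $E_\tau$ with

$$\operatorname{meas}E_\tau=\tau T+o(\tau),\qquad\int_{E_\tau}h(t,u(t))\,dt=\tau h\{u\}+o(\tau).$$

We test minimality with the control equal to $u$ on $E_\tau$ and to $u_\varepsilon$ elsewhere. Lemma 3.1 shows that the directional derivative $\pi'(\Phi(u_\varepsilon);\cdot)$ is at least $-\varepsilon T$ on $W$. This derivative is the support function of the weak\* compact convex set $\partial\pi(\Phi(u_\varepsilon))$. By the minimax theorem, that set contains a pair $(\lambda_\varepsilon,-\xi_\varepsilon)$ with

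$$\langle\xi_\varepsilon,b^\varepsilon\{u\}\rangle\le\lambda_\varepsilon\ell^\varepsilon\{u\}+\varepsilon T\quad\text{for all }u\in\mathcal U. \tag{3.6}$$

Being a subgradient, the pair satisfies $0\le\lambda_\varepsilon\le1$, $\|\xi_\varepsilon\|\le1$, and

$$\langle\xi_\varepsilon,y-x_\varepsilon(T)\rangle\ge d_S(x_\varepsilon(T))\quad\text{for all }y\in S. \tag{3.7}$$

Since $\pi(\Phi(u_\varepsilon))>0$, either $\lambda_\varepsilon=1$ or $x_\varepsilon(T)\notin S$. In the latter case (3.7) gives $\|\xi_\varepsilon|_F\|=1$, because $S-x_\varepsilon(T)\subseteq F$. From (H3⁺), (3.6), (3.7), and Lemma 3.2 we get, for some $c>0$,

$$c\,\|\xi_\varepsilon|_F\|\le\sup_D\xi_\varepsilon\le C\lambda_\varepsilon+o(1)\quad\text{as }\varepsilon\to0 .$$

Therefore $\liminf\lambda_\varepsilon>0$, and any weak\* cluster point of $\xi_\varepsilon/\lambda_\varepsilon$ is a multiplier. □

**Step 4. Forcing all multipliers to be large.** Fix an admissible $\bar u$. We call $\zeta\in N$ *$n$-remote* if

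$$\xi\in N\ \text{ and }\ \langle\xi,b\rangle\le\langle\zeta,b\rangle\quad\Longrightarrow\quad\|\xi\|>n .$$

The following lemma modifies the cost so that a remote functional becomes a multiplier, all small multipliers disappear, and $\bar u$ stays globally optimal.

**Lemma 3.4.** *Let $\bar u$ be optimal for $g\in\mathcal C_p$, $p<\infty$. Let $\zeta\in N$ be $n$-remote, put $w:=\ell_g-\langle\zeta,b\rangle$, and let $\varepsilon>0$. Then there are $\gamma\in(0,\varepsilon)$ and an integrand $\chi$, with $0\le\chi\le w^+$ and $\|\chi\|_p<\varepsilon$, such that the cost*

$$g':=g+w^--\chi+2\gamma\rho \tag{3.8}$$

*has the following properties: $\zeta$ is a multiplier for $(\bar u,g')$, $\ \mu(\bar u,g')>n$, and*

$$J_{g'}(u)\ge J_{g'}(\bar u)+\gamma\rho\{u\}\quad\text{for all }u\in\mathcal U_{ad}. \tag{3.9}$$

*Under* (H4) *one can also achieve $\|\chi\|_\infty<\varepsilon$.*

*Proof.* We choose first $\gamma$, then a radius $r$, and only then $\chi$. The sets

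$$K_\gamma:=\{\xi\in N:\ \|\xi\|\le n,\ \langle\xi-\zeta,b\rangle\le2\gamma\rho\}$$

are weak\* compact, since by (3.1) the last inequality can be written in integrated form. They decrease as $\gamma\downarrow0$, and their intersection is empty because $\zeta$ is $n$-remote. Fix $\gamma\in(0,\varepsilon)$ with $K_\gamma=\emptyset$.

For any integrand $\chi$ with $0\le\chi\le w^+$, the terms added to $g$ in (3.8) are independent of $x$ and vanish at $v=\bar u(t)$. Hence

$$\ell_{g'}=\langle\zeta,b\rangle+(w^+-\chi)+2\gamma\rho, \tag{3.10}$$

and $\zeta$ is a multiplier for $(\bar u,g')$.

*Optimality.* Let $u$ be admissible. Since $\zeta\in N$, Lemma 3.1 yields

$$J_g(u)-J_g(\bar u)\ge J_g(u)-J_g(\bar u)-\langle\zeta,x_u(T)-\bar x(T)\rangle=w\{u\}+o(\rho\{u\}).$$

Choose $r>0$ so that the right-hand side is at least $w\{u\}-\gamma\rho\{u\}$ whenever $\rho\{u\}\le r$. This choice does not involve $\chi$. For such $u$,

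$$J_{g'}(u)-J_{g'}(\bar u)\ge(w^+-\chi)\{u\}+\gamma\rho\{u\}\ge\gamma\rho\{u\}.$$

If $\rho\{u\}>r$, we use instead the optimality of $\bar u$ for $g$:

$$J_{g'}(u)-J_{g'}(\bar u)\ge-\|\chi\|_1+2\gamma\rho\{u\}.$$

Thus (3.9) holds as soon as $\|\chi\|_1\le\gamma r$.

*Choice of $\chi$.* Since $K_\gamma=\emptyset$, it remains to find an arbitrarily small $\chi$ such that every multiplier $\xi$ for $(\bar u,g')$ satisfies

$$\langle\xi-\zeta,b\rangle\le2\gamma\rho. \tag{3.11}$$

By (3.10), this inequality holds wherever $\chi=w^+$.

Let $\{v_j\}$ be a countable dense subset of $U$. The maps $\varphi_j(t):=(b(t,v_j),\rho(t,v_j))$ are strongly measurable, so off a null set they take values in one separable subspace of $X\times\mathbb R$. Let $\{O_i\}$ be a countable base of its topology. From each set $\varphi_j^{-1}(O_i)$ of positive measure select a subset of positive measure, and let $E$ be the union of these subsets. The measure of $E$ can be made arbitrarily small. Since $p<\infty$, so can the norms $\|\chi\|_p$ and $\|\chi\|_1$ of

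$$\chi(t,v):=\mathbf 1_E(t)\,w^+(t,v).$$

Let $\xi$ be a multiplier for $(\bar u,g')$. For a.e. $t\in E$ the point $\varphi_j(t)$ lies outside the open set

$$O:=\{(y,s):\langle\xi-\zeta,y\rangle>2\gamma s\}.$$

If $\varphi_j^{-1}(O)$ had positive measure, so would $\varphi_j^{-1}(O_i)$ for some $O_i\subseteq O$. That set would meet $E$ in positive measure, which is impossible. Hence (3.11) holds at every $v_j$ for a.e. $t\in[0,T]$, and by continuity at every $v$.

Under (H4) we take instead $\chi:=\min(w^+,\alpha)$ with a small $\alpha>0$. Given $t$ and $v$, put $v_\theta=\bar u(t)+\theta(v-\bar u(t))$. For small $\theta>0$ we have $w^+(t,v_\theta)\le\alpha$, so (3.11) holds at $(t,v_\theta)$. Since $(b,\rho)(t,v_\theta)=\theta\,(b,\rho)(t,v)$, it holds at $(t,v)$. □

**Step 5. Existence of remote functionals.** Only the term $w^-$ in (3.8) may be large. We show that it too can be made small when (H3⁺) fails. Let $Y:=\overline{\operatorname{span}}(S-\bar x(T))$. Then $Y\subseteq F$ and $N+Y^\perp=N$. If $S$ is affine, then $N=Y^\perp$.

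**Lemma 3.5.** *Let $\bar u$ be admissible and let* (H3⁺) *fail. Assume that $S$ is affine, or that $S$ is quasi-solid and $\bar u$ is not abnormal. Then for all $\xi\in Y^\perp$, $n\in\mathbb N$, $\varepsilon>0$, and $p<\infty$ there is $\eta\in Y^\perp$ such that*

$$\xi+\eta\ \text{ is $n$-remote}\qquad\text{and}\qquad\|\langle\eta,b\rangle^+\|_p<\varepsilon .$$

*If $U$ is compact and $f$ is jointly continuous, then $p=\infty$ is allowed. If, in addition, $\bar u$ is not abnormal, one can achieve $\|\langle\eta,b\rangle\|_\infty<\varepsilon$.*

*Proof.* We distinguish two cases.

*Case 1: some functional $\theta$ is nonpositive on $D$ and does not vanish on $F$.* Then $\bar u$ is abnormal, so $S$ is affine. By (3.4), $\theta\in Y^\perp$ and $\langle\theta,b\rangle\le0$. Moreover, $\langle\theta,z\rangle<0$ for some $z\in\mathcal P$. Take $\eta=s\theta$ with $s>0$, so that $\langle\eta,b\rangle^+=0$. If $\langle\xi',b\rangle\le\langle\xi+\eta,b\rangle$, then

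$$\langle\xi',z\rangle\le\langle\xi,z\rangle+s\langle\theta,z\rangle .$$

For large $s$ the right-hand side is less than $-n\|z\|$, and so $\xi+\eta$ is $n$-remote.

*Case 2: every functional that is nonpositive on $D$ vanishes on $F$.* There are points of $F\setminus D$ tending to zero. Separating them from $D$ in $F$ and extending the functionals, we obtain $\eta_j\in X^*$ with

$$\|\eta_j\|=\|\eta_j|_F\|=1,\qquad\sup_D\eta_j\to0 .$$

All weak\* cluster points of $(\eta_j)$ are nonpositive on $D$. Hence $\eta_j\to0$ pointwise on $F$.

Since $S$ is quasi-solid, the set $\bar x(T)-S\subseteq D$ contains a ball of $Y$, with center $y_0$ and radius $r_0>0$. Therefore

$$r_0\|\eta_j|_Y\|\le\sup_D\eta_j-\langle\eta_j,y_0\rangle\to0 .$$

Subtract from $\eta_j$ a norm-preserving extension of $\eta_j|_Y$. As $\mathcal P$ is bounded, the new sequence is bounded and satisfies

$$\eta_j\in Y^\perp,\qquad\|\eta_j|_F\|\to1,\qquad\sup_{\mathcal P}\eta_j\to0,\qquad\eta_j\to0\text{ pointwise on }F.$$

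By (3.1), $\|\langle\eta_j,b\rangle^+\|_1=\sup_{\mathcal P}\eta_j\to0$. Since $b$ is bounded, the same holds for every $p<\infty$.

Put $\eta=(n+\|\xi\|+1)\eta_j$ with $j$ large. If $\xi'\in N$ and $\langle\xi',b\rangle\le\langle\xi+\eta,b\rangle$, then $\xi'-\xi-\eta$ is nonpositive on $D$ by (3.4). It therefore vanishes on $F$, and

$$\|\xi'\|\ge\|\eta|_F\|-\|\xi\|>n .$$

Finally, let $U$ be compact and $f$ jointly continuous. Then the values of $b$ lie in a compact set. For a.e. $t$ they also lie in $F$. Indeed, $\int_Eb(t,v)\,dt\in\mathcal P$ for all measurable $E$, and we can apply Lebesgue's differentiation theorem for a countable dense set of points $v$. The bounded sequence $(\eta_j)$ tends to zero uniformly on compact subsets of $F$, so $\|\langle\eta_j,b\rangle\|_\infty\to0$. This gives the last two assertions, since Case 1 occurs only for abnormal controls. □

We shall combine the two lemmas as follows. Suppose that $\bar u$ is optimal for $g$ and has a multiplier $\xi\in Y^\perp$. Take $\eta$ from Lemma 3.5 and use $\zeta=\xi+\eta$ in Lemma 3.4. Then $w\ge-\langle\eta,b\rangle$, so $w^-\le\langle\eta,b\rangle^+$. Consequently,

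$$\|g'-g\|_p\le C\varepsilon, \tag{3.12}$$

with $C$ independent of $\varepsilon$. Under (H4) this can also be achieved for $p=\infty$.

**Step 6. Proof of Theorem 2.3.** The implication (i)⇒(ii) follows from Step 2 and Proposition 3.3, and (ii)⇒(iii) is trivial. Suppose that (i) fails, and first let $p<\infty$.

Let $\mathcal Z_0$ be the set of integrands $g\in\mathcal C_p$, vanishing at $v=\bar u(t)$, for which $\bar u$ is optimal and has a multiplier $\xi\in Y^\perp$. It contains $0$. Its closure $\mathcal Z$ in $\mathcal C_p$ is a nonempty complete metric space of integrands with $J_g(\bar u)=0$. With the convention $\inf\emptyset=+\infty$, put

$$\mathcal O_n:=\Big\{g\in\mathcal Z:\ \mu(\bar u,g)>n,\ \ \inf\{J_g(u):u\in\mathcal U_{ad},\ \bar d(u,\bar u)\ge1/n\}>0\Big\}.$$

This set is open in $\mathcal Z$ by (3.5) and the estimate $|J_g|\le C\|g\|_1$. For $g\in\mathcal Z_0$, the cost $g'$ in (3.12) again belongs to $\mathcal Z_0$, with the multiplier $\zeta\in Y^\perp$. It lies in $\mathcal O_n$ by Lemma 3.4, because $\rho\{u\}\ge\bar d(u,\bar u)$. So $\mathcal O_n$ is dense in $\mathcal Z$.

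By Baire's theorem there is $g\in\bigcap_n\mathcal O_n$. For this cost $\bar u$ is the unique optimal control, and it has no multiplier. As $\bar u$ is not abnormal, the maximum principle fails. Thus (iii) fails.

Now let $U$ be compact and $f$ jointly continuous. We repeat the argument in $\mathcal C_1$, adding to the definition of $\mathcal Z_0$ the requirements

$$\|g\|_\infty<1,\qquad\|\langle\xi,b\rangle\|_\infty<1 .$$

Here $\ell_g=g$, so $g+w^--\chi$ lies between $\langle\zeta,b\rangle$ and $\max(g,\langle\zeta,b\rangle)$. By the last assertion of Lemma 3.5, both requirements hold for $g'$ and $\zeta$ when $\varepsilon$ is small. All elements of $\mathcal Z$ now satisfy $\|g\|_\infty\le1$. Hence (iii) fails for $p=\infty$. □

**Step 7. Proof of Theorem 2.4.** Let $\mathcal B_n$ be the set of those $g\in\mathcal C$ that have an optimal control $\bar u$ violating (H3⁺) and satisfying $\mu(\bar u,g)\le n$. We claim that $\mathcal B_n$ is nowhere dense in $\mathcal C$.

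Take $g\in\mathcal B_n$ and such a control $\bar u$. Its multiplier belongs to $N=Y^\perp$, so we obtain a cost $g'$ as in (3.12). Some $\mathcal C_1$-neighborhood of $g'$ is disjoint from $\mathcal B_n$. Otherwise there would be costs $g_j\to g'$ in $\mathcal C_1$, with optimal controls $u_j$, such that $\mu(u_j,g_j)\le n$. By (3.9),

$$\gamma\,\bar d(u_j,\bar u)\le J_{g'}(u_j)-J_{g'}(\bar u)\le C\|g_j-g'\|_1\to0 .$$

Then (3.5) would give $\mu(\bar u,g')\le n$, contrary to Lemma 3.4. For $\mathcal C=\mathcal C_p$, every neighborhood of $g$ thus contains a nonempty open set disjoint from $\mathcal B_n$. This proves the claim.

For $\mathcal C=\mathcal C_c$, the integrand $k=g'-g$ is uniformly small but may be discontinuous in $t$. It is a bounded measurable map of $[0,T]$ into the separable space $C(U)$. Mollification in $t$ gives a continuous $\tilde k$ with $\|\tilde k\|_\infty\le\|k\|_\infty$ and with $\|\tilde k-k\|_1$ arbitrarily small. Then $g+\tilde k$ is close to $g$ in $\mathcal C_c$ and is interior to the neighborhood found above. The claim follows in this case too.

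Put $\mathcal G:=\mathcal C\setminus\bigcup_n\overline{\mathcal B_n}$. The first assertion of (a) holds by construction, and the second by Proposition 3.3. Assertion (b) follows from (a), Step 2, and Proposition 3.3.

It remains to prove existence and uniqueness. We use the usual argument for generic well-posedness (cf. [2], [9]), which works for any closed target. Let $\mathcal W_n$ consist of those $g\in\mathcal C_1$ for which, for some $\alpha>0$, the set of $\alpha$-optimal admissible controls has $\bar d$-diameter less than $1/n$. This set is open in $\mathcal C_1$.

Given $g\in\mathcal C$ and $\varepsilon>0$, choose $0<\alpha<\varepsilon/(4n)$ and an $\alpha$-optimal control $u_0$. Put $k(t,v)=\varepsilon\,d(v,u_0(t))$. Every $\alpha$-optimal control for $g+k$ lies within $2\alpha/\varepsilon$ of $u_0$, so $g+k\in\mathcal W_n$. Mollifying $k$ if necessary, we see that $\mathcal W_n\cap\mathcal C$ is open and dense in $\mathcal C$.

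For $g\in\bigcap_n\mathcal W_n$ every minimizing sequence is a Cauchy sequence. If $U$ is complete, so is $(\mathcal U_{ad},\bar d)$, and $g$ has exactly one optimal control. We intersect $\mathcal G$ with $\bigcap_n\mathcal W_n$. □

The following remarks show that the restrictions in the theorems cannot simply be removed. In each of them $A=0$.

**Remark 3.6** (the target in Theorem 2.3). Let $X$ be a separable Hilbert space, and let $S$ be *any* nonempty closed convex set that is not quasi-solid. Let $x_0\in S$ be the sum of a convex series, with positive weights, of a sequence dense in $S$. A functional that attains its minimum over $S$ at $x_0$ is then constant on $S$.

Put $Y=\overline{\operatorname{span}}(S-x_0)$. Consider $\dot x=u$, where $U$ is the unit ball of $Y^\perp$, and take $\bar u=0$. This control is not abnormal, and $D=TU\oplus(x_0-S)$ has empty interior. So (i) fails. However, the admissible controls are the same as for the target $\{x_0\}$. For that target Proposition 3.3 gives a multiplier whenever $\bar u$ is optimal, and its projection onto $Y^\perp$ is a multiplier for $S$. So (ii) holds.

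**Remark 3.7** (bounded costs). Theorem 2.3 is false for $p=\infty$ in general. Let $X=\ell_1$, and split $[0,T)$ into nondegenerate intervals $I_n$, $n\in\mathbb N$. Consider $\dot x=ue_n$ on $I_n$, with $|u|\le1$, $x_0=0$, $S=\{0\}$, and $\bar u=0$. The set $\mathcal P$ is compact and symmetric and has dense span. Thus $\bar u$ is not abnormal and (H3) fails.

Let $\bar u$ be optimal for $g\in\mathcal C_\infty$. Apply Proposition 3.3 to the problem in which the control is replaced by $\mathbf 1_{I_n}u$ in both $f$ and $g$. It gives a number $\xi_n$ with $\xi_nv\le\ell_g(t,v)$ on $I_n$. Then $|\xi_n|\le\|\ell_g\|_\infty$, and $(\xi_n)\in\ell_\infty$ is a multiplier for $(\bar u,g)$.

**Remark 3.8** (the target in Theorem 2.4). Theorem 2.4 does not extend to all quasi-solid targets. In a separable Hilbert space take closed subspaces $Z,Y$ whose sum is dense and not closed, with $Z\cap Y=\mathbb Re$ and $\|e\|=1$. Consider $\dot x=u$, $x_0=0$, $T=1$, where $U$ is the unit ball of $Z$. Let

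$$S=\{y\in Y:\|y\|\le2\langle e,y\rangle\}.$$

The admissible controls are the same as for the target $\mathbb R_+e$.

Let $g$ be close to $\langle e,v\rangle$ in $\mathcal C_p$, and let $\bar u$ be optimal. Then $\bar x(1)=se$ with $s$ small, so $\mathcal P\supseteq\frac12U$. For the target $\mathbb R_+e$, Proposition 3.3 gives a multiplier, which we may take in $Z$. By (3.3), it lies within $1/2$ of $e$. Hence $s=0$, and it is a multiplier for $S$ as well.

A functional that is nonpositive on $D$ vanishes on $Z$. It therefore vanishes at the relative interior point $e$ of $S$, and hence on $Y$. So $\bar u$ is not abnormal. If (H3) held, $\overline{U+Y}$ would be a neighborhood of zero, and the open mapping argument would give $Z+Y=X$. Thus (a) and (b) fail for every cost near $\langle e,v\rangle$ that has an optimal control. By Step 7, these costs form a nonmeager set.

## 4. An example: An age-structured system in two state spaces

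Along characteristics, the education model studied in [11, section 4] takes the form

$$\partial_tx(t,\sigma)=-\big(a(t,\sigma)+u(t,\sigma)\big)x(t,\sigma)+c(t,\sigma),\qquad x(0,\sigma)=x_0(\sigma). \tag{4.1}$$

Here $t\in[0,T]$ is the age, and $\sigma\in I=[0,1]$ labels the cohort. The data $a,c,x_0$ are continuous and positive. Unlike [11], we bound the control and take

$$U=\{v\in C(I):0\le v\le1\}$$

with the uniform metric. This space is complete and separable.

Let $y^0$ and $y^1$ be the terminal states for $u\equiv0$ and $u\equiv1$. We prescribe the state at retirement by $S=\{y\}$, where $y\in C(I)$ and $y^1<y<y^0$ on $I$. For controls independent of age, the terminal state of each cohort is continuous and strictly decreasing in the control value. Hence an admissible control exists.

Hypotheses (H1) and (H2) hold both for $X=C(I)$ and for $X=L_q(I)$, $1\le q<\infty$, with the same trajectories. Every cost on $L_q(I)$ restricts to a cost on $C(I)$.

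**Proposition 4.1.** *Let $1\le p,q<\infty$, and let $\mathcal C_p$ be the space of costs for $X=L_q(I)$. Every cost in a dense $G_\delta$ subset of $\mathcal C_p$ has a unique optimal control. This control violates the maximum principle in $L_q(I)$, and it satisfies the principle in normal form in $C(I)$.*

*Proof.* For an admissible $\bar u$ we have $b(t,v)=\beta(t)(\bar u(t)-v)$, where

$$\beta(t)=\bar x(t)\exp\Big(-\int_t^T(a(s)+\bar u(s))\,ds\Big)>0 .$$

Put

$$\alpha_0=\int_0^T\beta\bar u\,dt,\qquad\alpha_1=\int_0^T\beta(1-\bar u)\,dt .$$

These functions are continuous on $I$. They are strictly positive, since $\alpha_i(\sigma)=0$ would force $y(\sigma)=y^i(\sigma)$. Every variation lies between $-\alpha_1$ and $\alpha_0$, and the control $u\equiv v$ produces the variation $\alpha_0-(\alpha_0+\alpha_1)v$. Therefore

$$\mathcal P=\{z\in C(I):-\alpha_1\le z\le\alpha_0\}.$$

In $C(I)$ this set is a neighborhood of zero, and Proposition 3.3 applies. In $L_q(I)$ it generates a dense cone, while its closure has empty interior. So in $L_q(I)$ no admissible control is abnormal, and none satisfies (H3). The conclusion follows from Theorem 2.4. □

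For these costs the terminal multiplier is a Radon measure with no density in the dual of $L_q(I)$. The statement concerns generic costs and does not decide the question for the particular cost in [11]. It does show that, for this system, no general maximum principle is available in $L_q$ with $q<\infty$. This supports the choice in [11] of a state space with the supremum norm.

## REFERENCES

[1] F. H. Clarke, *A new approach to Lagrange multipliers*, Math. Oper. Res., 1 (1976), pp. 165–174.

[2] R. Deville, G. Godefroy, and V. Zizler, *A smooth variational principle with applications to Hamilton–Jacobi equations in infinite dimensions*, J. Funct. Anal., 111 (1993), pp. 197–212.

[3] J. Diestel and J. J. Uhl, Jr., *Vector Measures*, AMS, Providence, RI, 1977.

[4] Yu. V. Egorov, *Necessary conditions for optimal control in Banach spaces*, Mat. Sb. (N.S.), 64(106) (1964), pp. 79–101.

[5] H. O. Fattorini, *A unified theory of necessary conditions for nonlinear nonconvex control systems*, Appl. Math. Optim., 15 (1987), pp. 141–185.

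[6] H. O. Fattorini, *Infinite Dimensional Linear Control Systems: The Time Optimal and Norm Optimal Problems*, Elsevier, Amsterdam, 2005.

[7] H. O. Fattorini and H. Frankowska, *Necessary conditions for infinite-dimensional control problems*, Math. Control Signals Systems, 4 (1991), pp. 41–67.

[8] F. J. Gould and J. W. Tolle, *A necessary and sufficient qualification for constrained optimization*, SIAM J. Appl. Math., 20 (1971), pp. 164–172.

[9] A. D. Ioffe and A. J. Zaslavski, *Variational principles and well-posedness in optimization and calculus of variations*, SIAM J. Control Optim., 38 (2000), pp. 566–581.

[10] M. I. Krastanov and N. K. Ribarska, *Nonseparation of sets and optimality conditions*, SIAM J. Control Optim., 55 (2017), pp. 1598–1618.

[11] M. I. Krastanov, N. K. Ribarska, and Ts. Y. Tsachev, *A Pontryagin maximum principle for infinite-dimensional problems*, SIAM J. Control Optim., 49 (2011), pp. 2155–2182.

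[12] S. Kurcyusz, *On the existence and nonexistence of Lagrange multipliers in Banach spaces*, J. Optim. Theory Appl., 20 (1976), pp. 81–110.

[13] X. Li and Y. Yao, *Maximum principle of distributed parameter systems with time lags*, in Distributed Parameter Systems, Lecture Notes in Control and Inform. Sci. 75, Springer, Berlin, 1985, pp. 410–427.

[14] X. Li and J. Yong, *Optimal Control Theory for Infinite Dimensional Systems*, Birkhäuser, Boston, 1995.

[15] X. Liu, Q. Lü, and X. Zhang, *Finite codimensional controllability and optimal control problems with endpoint state constraints*, J. Math. Pures Appl., 138 (2020), pp. 164–203; arXiv:1810.01334.

[16] X. Liu, Q. Lü, H. Zhang, and X. Zhang, *Verifiable constraint qualifications for infinite-dimensional optimization problems and their applications to optimal control problems*, preprint, arXiv:2102.00652.
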